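\documentclass{scrartcl}
\usepackage[margin=1.2in]{geometry}
\usepackage{microtype,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Skew}{Skew}
\DeclareMathOperator{\SO}{SO}
\def\C{\mathbb{C}}
\def\bT{\mathbb{T}}
\def\bS{\mathbb{S}}
\def\bP{\mathbb{P}}
\def\g{\mathfrak{g}}
\def\h{\mathfrak{h}}
\def\s{\mathfrak{s}}
\def\E{\mathcal{E}}
\def\eps{\varepsilon}
\title{Deep orthogonal linear networks remember one step per hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under Riemannian gradient descent, a product of $L$ orthogonal $p\times p$ matrices moves exactly like a single matrix. We ask what the factors do in the meantime, and find that they record the training history. For $p\geq3$, the initial and final weights determine a generic sequence of $T\geq2$ steps if and only if $T<L$. With one sample per step, the capacity is asymptotically $Lp/4$ steps, which matches the parameter count. For $T\leq p/2$ such steps, two layers leave exactly $T!$ possible histories, and three layers give the true one in closed form.
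\end{abstract}

\section{Introduction}
If depth has no effect on what a network learns, what becomes of the extra weights? The theory of deep linear networks mostly follows the product of the layers \cite{arora,bah,marcotte}. For orthogonal layers, Ablin \cite{ablin} proved that this product does not depend on the depth $L$ at all, even with finite steps. The shallow network has the same predictor at every iteration, and it forgets how it got there.

Here we ask how much of that trajectory the deep network keeps. An observer sees the weights before and after $T$ steps, and knows nothing about the losses. We obtain three answers, valid at any step size.
\begin{itemize}
\item For width $p\geq3$ and $T\geq2$, the observer can generically identify all the steps, in order, if and only if $T<L$. For even $p$, this is up to the sign of each rotation. The reachable weights have dimension $\min(T,L)\,p(p-1)/2$, with the single exception $T=L=2$ (Theorem~\ref{th:full}).
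\item With one sample per step, the threshold becomes $(1+O(1/L+1/p))\,Lp/4$ (Theorem~\ref{th:plane}).
\item Up to $p/2$ such steps are recovered from three layers by one eigendecomposition, whereas two layers leave exactly $T!$ candidates (Theorem~\ref{th:closed}).
\end{itemize}

The closest work in machine learning concerns data reconstruction \cite{haim,wang,iurada,shen}, where the guarantees rely on a non-linear activation. For instance, \cite{shen} recovers linearly independent samples when the activation has degree at least three, and notes that the optimality conditions of a linear network only reveal one weighted sum. For random features, \cite{iurada} has approximate guarantees once the parameters outnumber the unknowns by logarithmic factors. Our networks are linear, the order of the steps is recovered too, and the thresholds are sharp. For unconstrained linear networks, Yi and You \cite{yi} find the dimension that is eventually reachable, with upper and lower bounds on the number of rank-one steps needed to attain it.

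The problem reduces to the words $g_1^k\cdots g_T^k$ in a semisimple group. A single non-trivial word map is dominant \cite{borel}. The case of two words was raised in \cite{bggt} and studied in \cite{bourabee}. We know of no earlier result on the dominance or injectivity of this family. Lyons and Xu \cite{lyons} recover a piecewise linear path piece by piece from its hyperbolic developments as the scale tends to infinity. We also remove one piece at a time, but with only $T+1$ scales.

\section{Background on training histories}
Let $p\geq3$, $d=p(p-1)/2$, $r=\lfloor p/2\rfloor$ and $\Skew(M)=(M-M^\top)/2$.

\paragraph{Partial products}
The weights $W_1,\dots,W_L$ are orthogonal, and $\Pi=W_L\cdots W_1$. Step $t$ uses a loss $\ell_t$ and a step size $\eta_t>0$. As in \cite{ablin}, all layers are updated together by
$$W_i\leftarrow\exp\big(-\eta_t\Skew(\nabla_iW_i^\top)\big)W_i,$$
where $\nabla_i$ is the Euclidean gradient of $\ell_t(\Pi)/L$ in $W_i$. We encode this step by the rotation
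$$g_t=\exp\Big(\frac{\eta_t}L\Skew\big(\nabla\ell_t(\Pi)\Pi^\top\big)\Big),$$
and call $g=(g_1,\dots,g_T)$ the \emph{history}.

Let $P_k=W_L\cdots W_{L-k+1}$ and $P_0=I$. For $i=L-k$, the chain rule gives $\nabla_iW_i^\top=\frac1LP_k^\top\nabla\ell_t(\Pi)\Pi^\top P_k$. Hence $W_i$ becomes $P_k^\top g_t^{-1}P_{k+1}$, and $P_k$ becomes $g_t^{-k}P_k$. The case $k=L$ is the result of \cite{ablin}. Keeping every $k$ gives
\begin{equation}\label{eq:Q}
\boxed{Q_k:=P_k^{\mathrm{initial}}(P_k^{\mathrm{final}})^\top=g_1^kg_2^k\cdots g_T^k,\qquad k=1,\dots,L.}
\end{equation}
Whatever the initialization, seeing the final weights therefore amounts to seeing $\Phi(g)=(Q_1,\dots,Q_L)$. If the steps commute, then $Q_k=Q_1^k$ and depth records nothing.

\paragraph{Generic histories}
In the \emph{full case}, the $g_t$ range over $\SO(p)$. In the \emph{plane case}, each $g_t$ rotates a plane and fixes its orthogonal complement. A history is \emph{determined} if no other history of the same length and type has the same image under $\Phi$. In the full case with $p$ even, we disregard the changes $g_t\to-g_t$, since an even number of them preserves $\Phi$. This ambiguity disappears if all rotation angles are below $\pi/2$.

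A property is \emph{generic} if it holds outside a proper algebraic subset. This covers almost all data. Indeed, for the squared loss on $b$ fresh pairs $(x_i,y_i)$,
\begin{equation}\label{eq:data}
\Skew\big(\nabla\ell_t(\Pi)\Pi^\top\big)=\sum_{i=1}^b\Skew(\Pi x_iy_i^\top)
\end{equation}
is an arbitrary skew matrix of rank at most $2b$. The analytic map from data to histories is thus onto the plane histories if $b=1$, and onto the full histories if $b\geq r$. So a proper algebraic subset has a null preimage. In the full case, the same holds for one fixed polynomial loss of degree at most $2T-1$, because its gradient can be prescribed at any $T$ distinct points.

\paragraph{Roots}
We complexify. Let $G=\SO(p,\C)$ act on its Lie algebra $\g$ by $u\cdot Y=uYu^{-1}$. The maximal torus $\bT=\bT_1\times\dots\times\bT_r$ rotates $r$ coordinate planes. Its Lie algebra $\h$ has the corresponding basis $H_1,\dots,H_r$, and its coordinate characters are $\omega_1,\dots,\omega_r$. The roots are the $\omega_i^{\pm1}\omega_j^{\pm1}$ with $i\neq j$, together with the $\omega_j^{\pm1}$ if $p$ is odd. We have $\g=\h\oplus\bigoplus_\alpha\C E_\alpha$, where $z\cdot E_\alpha=\alpha(z)E_\alpha$ for $z\in\bT$. For a simple root $\alpha$, put $F_\alpha=E_{\alpha^{-1}}$ and $H_\alpha=[E_\alpha,F_\alpha]$. These $H_\alpha$ form a basis of $\h$.

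\paragraph{Exponential sequences}
An expression in $k$ denotes the sequence of its values for $k=0,\dots,L$. Let $M$ be a multiset of non-zero numbers, called nodes, where $y^{(2)}$ indicates a double node. Let $\E(M)$ be the span of the sequences $k^iy^k$, with $y\in M$ and $i$ below the multiplicity of $y$. Pair sequences with polynomials of degree at most $L$ by $\langle u,x^k\rangle=u_k$, so that $\langle y^k,\pi\rangle=\pi(y)$ and $\langle ky^k,\pi\rangle=y\pi'(y)$. Hermite interpolation gives:
\begin{itemize}
\item[(V1)] If $|M|\leq L+1$, the sequences spanning $\E(M)$ are independent.
\end{itemize}
Next, put $\psi_\lambda=1+\lambda+\dots+\lambda^{k-1}$, and for $y\neq0,1$ put
$$\chi_{y,\lambda}=\frac{\psi_\lambda-\psi_y}{\lambda-y}.$$
This is the divided difference of $x^k$ at $1,y,\lambda$, and it is polynomial in $\lambda$. For $L\geq2$, the line it spans extends to $\lambda\in\bP^1$, with $\chi_{y,\infty}=(0,\dots,0,1)$.
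\begin{itemize}
\item[(V2)] If $|M|\leq L$, $\{1,y\}\subset M$ and $\chi_{y,\lambda}\in\E(M)$, then $\{1,y,\lambda\}\subset M$ as multisets.
\end{itemize}
To see this, pair with $\pi=\prod_{w\in M}(x-w)$, which annihilates $\E(M)$. The result is the value at $\lambda$ of the polynomial $\pi/((x-1)(x-y))$. For $\lambda=\infty$, pairing with $x^{L-|M|}\pi$ gives a contradiction.

\section{Tangent spaces to the reachable weights}
Assume $T\geq2$. In the full case, let $X=G$ and $\bS_t=\bT$. In the plane case, assume $p\geq4$, let $X$ be the Zariski closure of the conjugates of $\bT_1$, and let $\bS_t=\bT_{j(t)}$ with $j(t)\equiv t\pmod r$. The $\bT_j$ are conjugate to each other. In both cases $X$ is irreducible, and the real steps are Zariski dense in it. Generic uniqueness in $X^T$ therefore implies generic uniqueness of real histories. We write $\s_t$ for the Lie algebra of $\bS_t$.

\paragraph{Derivatives}
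Call a root \emph{active} at time $t$ if it is non-trivial on $\bS_t$. A generic history can be written $g_t=u_t\tau_tu_t^{-1}$, where $u_t\in G$, $\tau_t\in\bS_t$, and $\alpha(\tau_t)\neq1$ for all active roots. We only consider such parameters. Varying $\tau_t$ in $\bS_t$ and by conjugation, the sequence $\delta(\tau_t^k)\tau_t^{-k}$ ranges over
\begin{equation}\label{eq:V1}
V(\tau_t)=k\s_t\oplus\bigoplus_{\alpha\text{ active}}\C\,\psi_{\alpha(\tau_t)}E_\alpha.
\end{equation}
Its dimension is $n=\dim X$, which is $d$ in the full case and $2p-3$ in the plane case. Put $V(g_t)=u_t\cdot V(\tau_t)$ and
$$V=V(g)=\sum_{t=1}^T(g_1^k\cdots g_{t-1}^k)\cdot V(g_t).$$
For generic parameters, this is the right-translated image of the differential of $\Phi$.

\paragraph{A uniqueness criterion}
The idea of proving uniqueness through tangent spaces comes from tensor decomposition \cite{chiantini}. By a common conjugation we take $u_1=I$, and we consider two conditions.
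\begin{itemize}
\item[(A)] $\dim(V+k\g)=nT+d-\dim\s_1$.
\item[(B)] \emph{Full case:} for each simple root $\alpha$, with $y=\alpha(g_1)$, no $\lambda\in\bP^1$ has both $\chi_{y,\lambda}E_\alpha$ and $\chi_{1/y,1/\lambda}F_\alpha$ in $V$.

\emph{Plane case:} with $y=\omega_1(g_1)$, no $\lambda\in\bP^1$ has $\chi_{y,\lambda}E_\alpha\in V$ for both roots $\alpha=\omega_1\omega_2^{\pm1}$.
\end{itemize}
We claim that \emph{if (A) and (B) hold for one choice of parameters, then $\Phi(g)$ determines $g_1$ for generic $g$}, up to the centre of $G$ in the full case.

We always have $\dim V\leq nT$ and $k\s_1\subset V\cap k\g$, and (A) says that both are equalities. It is a maximal rank condition, hence Zariski open. Where it holds, (B) is open too, because projection along $\bP^1$ is closed. So both hold generically.

The closure $\mathcal Y$ of $\Phi(X^T)$ then has dimension $nT$. The non-generic histories have smaller dimension, so their image is not dense in $\mathcal Y$. Thus, for generic $g$, the point $\Phi(g)$ is smooth in $\mathcal Y$ and \emph{every} preimage $g'$ is generic. Both $V(g)$ and $V(g')$ equal the translated tangent space to $\mathcal Y$, and so $V(g_1')\subset V(g)$.

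Now $V(g_1')$ contains $k\,(u_1'\cdot\s_1)$. By (A), $u_1'$ normalizes $\bS_1$. Hence $g_1'\in\bS_1$, and $V(g_1')$ is given by \eqref{eq:V1}. For an active root $\alpha$, put $y=\alpha(g_1)$ and $\lambda=\alpha(g_1')$. Then $V$ contains $\psi_yE_\alpha$ and $\psi_\lambda E_\alpha$, so it contains $\chi_{y,\lambda}E_\alpha$ unless $\lambda=y$. In the full case, (B) forces $g_1$ and $g_1'$ to agree on all simple roots, so they differ by a central element. In the plane case it forces $g_1'=g_1$. This proves the claim.

Once $g_1$ is known, we cancel it in \eqref{eq:Q} and continue with $T-1$ steps, absorbing any sign into $g_2$. A single step is read from $Q_1$.

\paragraph{Almost commuting steps}
We check (A) and (B) near a commuting history. Put $z_0=I$ and $z_t=\tau_1\cdots\tau_t$. Choose $N_1,\dots,N_{T-1}$ in the span of the root vectors, and set $u_{t+1}=u_t\exp(\eps N_t)$. Define
$$N_t(k)=z_t^k\cdot N_t,\qquad S_t=\sum_{s\leq t}N_s(k),\qquad R_t=e^{\eps N_1(k)}\cdots e^{\eps N_t(k)}.$$
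Such products are familiar as non-linear Fourier transforms of spikes \cite{saksida}. By induction, $g_1^k\cdots g_{t-1}^ku_t=R_{t-1}z_{t-1}^k$. Therefore $V$ is spanned by
\begin{equation}\label{eq:span}
R_{t-1}\cdot\big(\alpha(z_t)^k-\alpha(z_{t-1})^k\big)E_\alpha\quad(\alpha\text{ active at }t),\qquad R_{t-1}\cdot kH\quad(H\in\s_t).
\end{equation}
At $\eps=0$ the vectors of the second kind become dependent. In each case we will renormalize so that the limits are independent. This gives convergence in a Grassmannian. As $\bP^1$ is compact, (A) and (B) then pass from the limit to small $\eps\neq0$.

\section{Memory of full steps}
Let $L\in\{T,T+1\}$ and $c=\lceil T/2\rceil$, so that $1\leq c\leq T-1$. Choose the numbers $\alpha(z_t)$, for $\alpha$ simple and $t\geq1$, algebraically independent over $\mathbb Q$. Take
$$N_t=\sum_{\alpha\text{ simple}}\big(a_{t,\alpha}E_\alpha+\mathbf 1_{t=c}F_\alpha\big),$$
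with generic non-zero coefficients $a_{t,\alpha}$.

\paragraph{The limit space}
Rescale $\g$ by multiplying $\h$ by $1/\eps$ and fixing the root vectors. This affects neither the rank nor (A) and (B). If $Y$ is a sequence in the span of the root vectors, the rescaled $R_{t-1}\cdot Y$ tends to
\begin{equation}\label{eq:limit}
Y+[S_{t-1},Y]_\h,
\end{equation}
where the subscript denotes the component in $\h$. This handles the vectors of the first kind in \eqref{eq:span}. We replace those of the second kind by a basis of $k\h$ and, for $t<T$, by
$$\frac{R_{t-1}\cdot kH-R_t\cdot kH}\eps=R_{t-1}\cdot\Big(Y+\frac\eps2[N_t(k),Y]+O(\eps^2)\Big),\qquad Y=k[H,N_t(k)].$$
The term $[N_t(k),Y]_\h=k[N_t,[H,N_t]]_\h$ lies in $k\h$ and can be subtracted, so the limit is again \eqref{eq:limit}. We let $H$ range over the basis of $\h$ dual to the simple roots. This gives $dT$ limit vectors, which split into blocks.

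If neither $\gamma$ nor $\gamma^{-1}$ is simple, the block of the root $\gamma$ consists of the vectors $(\gamma(z_t)^k-\gamma(z_{t-1})^k)E_\gamma$. By (V1) they are independent, and for $L=T+1$ they remain so after adding $kE_\gamma$.

Each simple root $\alpha$ gives one more block, with coordinates along $(E_\alpha,F_\alpha,H_\alpha)$. Dropping $\alpha$ from the notation, put
$$x_t=\alpha(z_t),\quad\Delta_t=x_t^k-x_{t-1}^k,\quad\bar\Delta_t=x_t^{-k}-x_{t-1}^{-k},\quad A_t=\sum_{1\leq s\leq t}a_sx_s^k.$$
Up to non-zero scalars, the $3T$ vectors of this block are
\begin{gather*}
\Delta_t\,(1,0,-\mathbf 1_{t>c}x_c^{-k})\quad\text{and}\quad\bar\Delta_t\,(0,1,A_{t-1})\qquad(1\leq t\leq T),\\
kx_t^k\,(1,0,-\mathbf 1_{t>c}x_c^{-k})\qquad(1\leq t<T,\ t\neq c),\\
k\,(-a_cx_c^k,\ x_c^{-k},\ A_{c-1}x_c^{-k})\quad\text{and}\quad(0,0,k).
\end{gather*}
A linear combination of them has the form
\begin{equation}\label{eq:block}
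\big(U_-+U_+-\beta_*a_ckx_c^k,\quad\varphi_\beta,\quad\mu_\beta-x_c^{-k}U_++\kappa k\big),
\end{equation}
where $\beta=(\beta_1,\dots,\beta_T,\beta_*)$ and
$$\varphi_\beta=\sum_t\beta_t\bar\Delta_t+\beta_*kx_c^{-k},\qquad\mu_\beta=\sum_t\beta_tA_{t-1}\bar\Delta_t+\beta_*A_{c-1}kx_c^{-k}.$$
Here $U_-$ collects the terms $\Delta_t$ and $kx_t^k$ from the first two lines with $t\leq c$, and $U_+$ collects those with $t>c$. Thus $U_\pm\in\E(M_\pm)$, where
$$M_-=\{1,x_1^{(2)},\dots,x_{c-1}^{(2)},x_c\},\qquad M_+=\{x_c,x_{c+1}^{(2)},\dots,x_{T-1}^{(2)},x_T\}.$$
These multisets have sizes $2c\leq T+1$ and $2(T-c)\leq T$. By (V1), $U_\pm$ vanishes only if all its coefficients do.

\paragraph{The third coordinate}
Let $M_+'$ be $M_+$ with $x_c$ doubled. The third coordinate of \eqref{eq:block} vanishes exactly when
\begin{equation}\label{eq:third}
x_c^k\mu_\beta=U_+-\kappa kx_c^k,
\end{equation}
and the right side lies in $\E(M_+')$. We record two facts.
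\begin{itemize}
\item[(i)] If $\beta=0$, then \eqref{eq:third} forces $U_+=0$ and $\kappa=0$.
\item[(ii)] Suppose that $L=T+1$ or that $T$ is odd. Fix $\beta$ independently of $a$, and let $j$ be the last index with $\beta_j\neq0$. Suppose that $j=T$, or that $j\geq2$ and $\beta_*=0$. Then \eqref{eq:third} has no solution for generic $a$.
\end{itemize}
Fact (i) is (V1). For (ii), note that $x_c^k\mu_\beta$ is linear in $a$, and that the coefficient of $a_{j-1}$ is
\begin{equation}\label{eq:new}
\beta_j(y_j^k-x_c^k),\qquad y_j=x_cx_{j-1}/x_j.
\end{equation}
By algebraic independence, $y_j$ is none of $x_c,\dots,x_T$. The first hypothesis gives $|M_+'|\leq L$, so \eqref{eq:new} is outside $\E(M_+')$ by (V1). This proves (ii). We will apply it to finitely many $\beta$, up to scaling.

\paragraph{Condition (A) for $L=T+1$}
Suppose that \eqref{eq:block} plus $(\nu k,\nu'k,0)$ is zero. The second coordinate reads $\varphi_\beta+\nu'k=0$. If $\beta_T=0$, this relation involves the nodes $1,x_1^{-1},\dots,x_{T-1}^{-1}$ with $1$ and $x_c^{-1}$ doubled. That makes $T+2$ nodes, so the relation is trivial. The solutions therefore form at most a line, independent of $a$, whose non-zero points have $\beta_T\neq0$. Fact (ii) excludes these points.

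So $\beta=0$ and $\nu'=0$, and (i) gives $U_+=0$ and $\kappa=0$. The remaining relation $U_-+\nu k=0$ involves $2c+1\leq T+2$ nodes and is trivial. Hence the $dT$ limit vectors and the $d-r$ vectors $kE_\gamma$ are independent, which is (A).

\paragraph{Condition (B) for $L=T+1$}
Suppose that \eqref{eq:block} equals $(\chi_{x_1,\lambda},0,0)$. The relation $\varphi_\beta=0$ involves $T+2$ nodes, so $\beta=0$. By (i), $\chi_{x_1,\lambda}=U_-$. Then (V2) shows that $c\geq2$ and $\lambda=x_j$ for some $1\leq j\leq c$.

Now suppose that another combination \eqref{eq:block} equals $(0,\chi,0)$, with $\chi=\chi_{1/x_1,1/x_j}$. The equation $\varphi_\beta=\chi$ determines $\beta$, independently of $a$.
\begin{itemize}
\item If $j\geq2$, then $\chi$ combines $1$, $x_1^{-k}$ and $x_j^{-k}$, the last with non-zero coefficient. So $\beta_*=0$, and $j$ is the last index with $\beta_j\neq0$.
\item If $j=1$, then $\chi$ combines $1$, $x_1^{-k}$ and $kx_1^{-k}$, the last with non-zero coefficient. Since $c\neq1$, a solution with $\beta_T=0$ would be a non-trivial relation on $T+2$ nodes. So $\beta_T\neq0$.
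\end{itemize}
Both cases contradict (ii), and (B) follows. The criterion now shows that a generic history is determined by $Q_1,\dots,Q_{T+1}$. At each stage of the induction, we simply ignore the spare $Q_k$.

\paragraph{The rank for $L=T\geq3$}
Suppose that \eqref{eq:block} is zero. If $\beta_T=0$, then $\varphi_\beta=0$ involves $T+1$ nodes. So $\beta=0$, and all other coefficients vanish by (i). As before, it remains to exclude one vector $\beta$, independent of $a$, with $\beta_T\neq0$. For odd $T$, this is (ii).

For $T=2c\geq4$, let $\pi_\pm$ be the polynomial of degree $T$ with zeros $M_\pm$, scaled so that $x_c\pi_\pm'(x_c)=1$. Pairing \eqref{eq:third} with $\pi_+$ gives $\kappa=-\langle x_c^k\mu_\beta,\pi_+\rangle$. Substituting \eqref{eq:third} into the first coordinate and pairing with $\pi_-$ then gives
$$\langle x_c^k\mu_\beta,\ \pi_--\pi_+\rangle=\beta_*a_c.$$
This is a linear equation in $a$. Since $T-1\neq c$, the coefficient of $a_{T-1}$ is $\beta_T(\pi_-(y_T)-\pi_+(y_T))$, by \eqref{eq:new}. Neither $y_T$ nor $\pi_+(y_T)\neq0$ involves $x_1$, whereas $\pi_-(y_T)$ vanishes on substituting $x_1=y_T$. The difference is thus a non-zero rational function of the $x_t$, and the equation fails for generic $a$. So $\Phi$ has generic rank $dT$.

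Padding with identity steps shows that $\Phi$ is dominant whenever $T\geq L\geq3$. Dropping $Q_3$ gives the same for $L=2<T$. The cases $L=1$ and $T=1$ are immediate.

\paragraph{The exception $L=T=2$}
Here $Q_2Q_1^{-1}=g_1Q_1g_1^{-1}$, and $g_1$ and $Q_1$ can be chosen freely. The image of $\Phi$ thus corresponds to pairs of conjugate rotations, and has dimension $2d-r$.

\paragraph{Forgetting}
If $T>L$ or $T=L=2$, the generic rank is less than $dT$. By the constant rank theorem, a generic real history lies on a curve of histories with the same final weights.

If $T=L\geq3$, we use the degree of $\Phi:\SO(p)^T\to\SO(p)^T$, as in \cite{gerstenhaber}. Take a non-zero class $\xi\in H^3(\SO(p);\mathbb R)$, and let $\xi_t$ be its pullback from the $t$-th factor. The class $\xi$ is primitive because $H^1=H^2=0$, so $Q_k^*\xi=k\sum_t\xi_t$. Thus $\Phi^*$ kills $\xi_2-2\xi_1$, and Poincar\'e duality gives $\deg\Phi=0$.

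For generic $g$, the value $\Phi(g)$ is regular. It must therefore have a second preimage with the opposite local degree. That preimage is not a sign change of $g$, since the sign changes that preserve $\Phi$ are translations of a connected group and preserve orientation. This completes the proof of the following result.

\begin{theorem}\label{th:full}
Let $p\geq3$. A generic full history of length $T\geq2$ is determined by the initial and final weights if and only if
$$\boxed{T<L.}$$
For all $T,L\geq1$, the weights reachable in $T$ steps from any initialization have dimension $d\min(T,L)$, except for $T=L=2$, where the dimension is $2d-r$.
\end{theorem}

In other words, \textbf{the $L-1$ hidden layers, which have no influence on the predictor, store exactly $L-1$ steps of its trajectory}.

\section{Memory of single-sample steps}
\paragraph{Capacity}
We return to \eqref{eq:span} in the plane case. Put $m=\lceil T/r\rceil$ and $q=\lceil m/(4r-4)\rceil$, and assume $L\geq2m+2q+1$. Choose the numbers $\zeta_t=\omega_{j(t)}(\tau_t)$ algebraically independent.

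For $2\leq t\leq T$ we take $N_{t-1}=E_{\gamma_t}$, where the roots $\gamma_t$ are chosen as follows. As $t$ runs through the times with $j(t)=j$, let $\gamma_t$ cycle through the $4r-4$ roots $\omega_j^{\pm1}\omega_i^{\pm1}$, starting at $\omega_1\omega_j$ if $j\geq2$. Each root is then active at most $2m$ times and chosen at most $2q$ times. Moreover $\gamma_t(z_{t-1})\neq1$, since it equals $\zeta_1$ if $t\leq r$ and involves $\zeta_{t-r}$ otherwise.

We compute the limit of the larger space $V+k\h$, without rescaling $\g$. For $t\geq2$, we replace $R_{t-1}\cdot kH_{j(t)}$ by
$$\frac{R_{t-1}\cdot kH_{j(t)}-kH_{j(t)}}\eps\longrightarrow-\sum_{s=2}^t\mathrm d\gamma_s(H_{j(t)})\,k\gamma_s(z_{s-1})^kE_{\gamma_s}.$$
This system is triangular with non-zero diagonal. After an invertible recombination, the $nT+r-1$ limit vectors are a basis of $k\h$ together with
$$\big(\alpha(z_t)^k-\alpha(z_{t-1})^k\big)E_\alpha\quad(\alpha\text{ active at }t),\qquad k\gamma_t(z_{t-1})^kE_{\gamma_t}\quad(2\leq t\leq T).$$
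The sequences along $E_\alpha$ lie in $\E(M_\alpha)$. Here $M_\alpha$ consists of the distinct nodes $1$ and $\alpha(z_t)$, for $t$ an active time, with $\alpha(z_{t-1})$ doubled whenever $\gamma_t=\alpha$. The doubled nodes are distinct and different from $1$, and $|M_\alpha|\leq1+2m+2q\leq L$. By (V1), the limit vectors are independent, even after adding all the $kE_\alpha$. This is (A).

If (B) failed in the limit, (V2) would put the multiset $\{1,\zeta_1,\lambda\}$ inside $M_\alpha$ for both $\alpha=\omega_1\omega_2^{\pm1}$. For $t\geq2$, the nodes $\alpha(z_t)$ of these two roots contain opposite powers of $\zeta_2$. So the only common nodes are $1$ and $\zeta_1$. The first is never doubled. The second is doubled only for $\alpha=\gamma_2=\omega_1\omega_2$. Hence (B) holds for $V+k\h$, and therefore for $V$.

The assumption on $L$ persists when $T$ decreases, so the criterion applies to every step. Conversely, if $(2p-3)T>dL$, the constant rank theorem gives generic fibres of positive dimension.

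\begin{theorem}\label{th:plane}
Let $p\geq4$ and $m=\lceil T/r\rceil$. A generic plane history of length $T$ is determined if
$$L\geq2m+2\Big\lceil\frac m{4r-4}\Big\rceil+1,$$
and is not determined if $T>Lp(p-1)/(4p-6)$. The largest generically determined length is therefore
$$\boxed{T_{\max}=\big(1+O(1/L+1/p)\big)\,\frac{Lp}4.}$$
\end{theorem}

\paragraph{Short histories}
For $T\leq p/2$, the inversion is explicit. Write $g_t=I+B_t(\rho_t-I)B_t^\top$, where $B_t\in\mathbb R^{p\times2}$ has orthonormal columns and $\rho_t\in\SO(2)$. Assume that the planes are linearly independent, and that the unoriented angles $\theta_t$ are distinct and lie in $(0,\pi)$.

Let $B=[B_1,\dots,B_T]$, let $D_k$ be block diagonal with blocks $\rho_t^k-I$, and let $N$ be the strictly block upper triangular part of $B^\top B$. Expanding \eqref{eq:Q}, as for the WY form of Householder products \cite{schreiber}, gives
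$$Q_k-I=BD_k(I-ND_k)^{-1}B^\top.$$
The range of $Q_1-I$ is thus the sum of the planes. We restrict to this subspace, so that $B$ is square. Whenever $D_k$ is invertible, the matrix $C_k=(Q_k-I)^{-1}$ satisfies
\begin{equation}\label{eq:C}
B^\top C_kB=D_k^{-1}-N,\qquad C_k+C_k^\top=-I,
\end{equation}
the second identity because $Q_k$ is orthogonal. By comparing ranks, any competing plane history of length $T$ also satisfies \eqref{eq:C}. The useful point is that $N$ does not depend on $k$.

\paragraph{Two layers}
Let $K=(C_1-C_2)^{-1}C_1$. By \eqref{eq:C}, $B^{-1}KB$ is block upper triangular with diagonal blocks $I+\rho_t^{-1}$. The eigenvalues $1+e^{\pm i\theta_t}$ of $K$ reveal the set of angles. The sum $\mathcal F_t$ of the first $t$ planes is the invariant subspace of $K$ belonging to $\theta_1,\dots,\theta_t$. As the symmetric part of $C_1$ is definite, the $t$-th plane is
\begin{equation}\label{eq:flag}
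\{v\in\mathcal F_t:\ v^\top C_1\mathcal F_{t-1}=0\},
\end{equation}
and \eqref{eq:C} then gives $\rho_t$. So each ordering of the angles yields at most one history.

Conversely, order the angles arbitrarily, and define $\mathcal F_t$ and the planes \eqref{eq:flag} accordingly. Each plane is a complement of $\mathcal F_{t-1}$ in $\mathcal F_t$. Form $B$ and $N$ from orthonormal bases of these planes. Since $K\mathcal F_t=\mathcal F_t$, we have $C_2\mathcal F_t\subset C_1\mathcal F_t$. So $B^\top C_1B$ and $B^\top C_2B$ are both block upper triangular.

The identity $C_k+C_k^\top=-I$ shows that their strictly upper parts equal $-N$. It also shows that their $t$-th diagonal blocks are $(z-1)^{-1}$ and $(z'-1)^{-1}$ for rotations $z,z'\neq1$, viewed as unit complex numbers. The corresponding block of $B^{-1}KB$ is $1+(z-1)/(z'-z)$, and it equals $1+e^{\pm i\theta_t}$. Hence $|z'-z|=|1-z|$, which forces $z'=z^2$, and then $z=e^{\mp i\theta_t}$. By \eqref{eq:C}, we have built a history with the same $Q_1$ and $Q_2$. Such exchanges of spectral data between factors are familiar from Yang--Baxter maps \cite{veselov}.

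\paragraph{Three layers}
Assume also that no angle is $2\pi/3$. Both $C_1-C_2$ and $C_2-C_3$ are block diagonal as bilinear forms in the basis $B$, so we can diagonalize their ratio, as in \cite{leurgans}. We use
$$\frac{(z-1)^{-1}-(z^2-1)^{-1}}{(z^2-1)^{-1}-(z^3-1)^{-1}}=z+1+z^{-1}$$
to obtain
\begin{equation}\label{eq:pencil}
\boxed{(C_2-C_3)^{-1}(C_1-C_2)\,B_t=(1+2\cos\theta_t)\,B_t.}
\end{equation}
The planes are the eigenspaces of this known matrix. In any orthonormal bases of them, $B_t^\top C_1B_t=(\rho_t-I)^{-1}$ gives the rotations. Finally, $B_s^\top C_1B_t$ equals $-B_s^\top B_t$ if step $s$ came before step $t$, and vanishes if it came after.

\begin{theorem}\label{th:closed}
Consider $T\leq p/2$ plane steps, with linearly independent planes and distinct angles in $(0,\pi)$. If $L=2$, exactly $T!$ plane histories of length $T$ give the same final weights. If $L\geq3$, no angle is $2\pi/3$ and no two planes are orthogonal, then the history is unique, and it is computed from the eigenspaces in \eqref{eq:pencil}.
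\end{theorem}

The steps can expose the samples themselves. Take the squared loss with unit inputs, one-hot targets and known step sizes $\eta_t<2\pi L$. Then $g_t$ determines the matrix $\Skew(\Pi xe_i^\top)$ in \eqref{eq:data}, and the earlier steps determine $\Pi$. For generic $x$, this matrix shows the label $i$ and all coordinates of $\Pi x$ except the $i$-th, which the norm gives up to sign.

\section*{Conclusion}
In an orthogonal linear network, depth sets the length of the memory: $L-1$ full steps, or about $Lp/4$ single-sample steps. Two networks with identical predictors throughout training can thus disclose very different information when their weights are released. Our results assume exact weights. We have not studied stability under rounding, and we give an efficient inversion only for up to $p/2$ single-sample steps.

\end{document}
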